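# Optimal Gaps in Support Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** List, Hush, Scovel and Steinwart proved that one particular dual optimality bound for support vector machines (SVMs), the forward gap, is also a primal optimality bound. We prove this for every dual bound that is justified by the kernel values an algorithm has read, for every convex loss and with no loss of accuracy. The primal point is found by reading $O((w+1)\log\ell)$ further kernel rows, where $\ell$ is the sample size and $w$ is the treewidth of the entries read outside complete rows. This is optimal up to the logarithm. For decomposition algorithms that read complete rows, the diagonal of the kernel matrix is all one needs in addition. We also settle the question whether the strict filling property is necessary for the original theorem.

## 1 Introduction

Let $(x_1,y_1),\dots,(x_\ell,y_\ell)$ be a sample with labels $y_i\in\{-1,1\}$, let $k$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $C>0$. The $L1$-SVM minimizes

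$$\mathcal R(f,b):=\tfrac12\|f\|^2+C\sum_{i=1}^{\ell}\big[1-y_i(f(x_i)+b)\big]^+ \tag{1}$$

over $\mathcal H\times\mathbb R$, where $[s]^+:=\max(s,0)$. Most training algorithms work on the dual

$$\min\ W(\alpha):=\tfrac12\langle K\alpha,\alpha\rangle-\sum_i\alpha_i\qquad\text{s.t. } y\cdot\alpha=0,\quad 0\le\alpha_i\le C, \tag{2}$$

where $K_{ij}:=y_iy_jk(x_i,x_j)$. They evaluate only part of $K$ and stop once they can guarantee some dual accuracy $\varepsilon_D$. Generalization bounds, however, require a primal accuracy $\varepsilon_P$.

Hush et al. [7] obtained $\varepsilon_P=O(\sqrt{\varepsilon_D})$, and for nonsmooth losses the square root persists in the later generic conversions of [3]. List et al. [9, Thm. 3] obtained $\varepsilon_P=\varepsilon_D$ when $\varepsilon_D$ is the *forward gap*, which for (2) is the $\sigma$-gap. Their theorem does not apply to other stopping criteria or to a priori iteration bounds, and these can be much smaller.

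The square root has since been avoided for particular methods, such as stochastic dual coordinate ascent [14] and methods that build accuracy certificates [11, 4]. Carmon et al. [1] avoid it by calling a solver on logarithmically many regularized problems, each to a logarithmically higher accuracy.

Two results are closest to ours in spirit. Grimmer and Wang [5] show that, under mild conditions, guarantees of unconstrained first-order methods imply primal-dual guarantees at the same rate. In linear programming one classically restricts the primal to the columns that a dual algorithm has seen [6]. That argument works because the algorithm cannot tell the restricted problem from the original one. For SVMs the restricted problem has a Nyström approximation [15] as its kernel matrix. This matrix reproduces complete rows, but in general no other entry, not even on the diagonal. So the argument does not apply to algorithms that evaluate individual kernel values.

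We show that $\varepsilon_P=\varepsilon_D$ holds for such algorithms all the same. Let $I$ index the completely read rows, and let $w$ be the treewidth of the graph formed by the other entries read.

- Every valid dual bound is met by a primal point with at most $|I|+w+1$ support vectors. It can be found from $(w+1)(\lfloor\log_2\ell\rfloor+1)$ further rows (Theorem 1).
- For $w=0$ and margin losses, no entries beyond the rows in $I$ and the diagonal are needed (Theorem 2).
- For every pattern with $w\ge1$ and $|I|\ge4$, the $L1$-SVM can lose the full square root if no further entries are read (Theorem 4).

These results count kernel evaluations, not arithmetic operations, and they concern guarantees that hold with certainty.

Section 2 develops the gaps for general convex losses and answers the question from [9] on the filling property. Section 3 treats the $L1$-SVM.

## 2 Gaps under partial information

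Let $z_1,\dots,z_\ell$ be vectors in a Hilbert space with Gram matrix $K$, and write $f_a:=\sum_ia_iz_i$ for $a\in\mathbb R^\ell$. Let $\Lambda:\mathbb R^\ell\to\mathbb R\cup\{+\infty\}$ be proper, closed and convex, and put $h(a):=\sup_t\{-a\cdot t-\Lambda(t)\}$. The primal and the dual problem are to minimize

$$\mathcal R(f):=\tfrac12\|f\|^2+\Lambda\big((\langle f,z_i\rangle)_i\big)\qquad\text{and}\qquad W_K(a):=\tfrac12\langle Ka,a\rangle+h(a). \tag{3}$$

This covers classification and regression with convex losses. It also covers the dual feasible quadratic programs of [9, Sec. 2.4], once the square is completed and the variables without a quadratic term are eliminated. We write $\mathcal R_K(\beta):=\mathcal R(f_\beta)$ and $\mathcal R_K^*:=\inf\mathcal R$.

**Lemma 1.** *We have $\mathcal R_K^*=-\inf W_K$, and $\mathcal R_K^*$ is attained if it is finite.*

*Proof.* The function $F(a):=\frac12\|f_a\|^2$ is finite and convex. Its conjugate is $F^*(t)=\min\{\frac12\|f\|^2\mid\langle f,z_i\rangle=t_i\text{ for all }i\}$. Fenchel's theorem [12, Thm. 31.1] gives $-\inf(F+h)=\min(F^*+\Lambda)$. □

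Hence $\mathcal R(f)+W_K(\alpha)$ is the sum of the two suboptimalities

$$\Delta_P(f):=\mathcal R(f)-\mathcal R_K^*\ge0,\qquad \Delta_D(\alpha):=W_K(\alpha)+\mathcal R_K^*\ge0.$$

### 2.1 The optimal forward gap

A *pattern* is a symmetric set $\Omega\subset\{1,\dots,\ell\}^2$ that contains the diagonal. It records the entries of $K$ that have been read. A *completion* is a positive semidefinite matrix that agrees with $K$ on $\Omega$. The completions form a convex set $\mathcal K$.

We call $\alpha\in\operatorname{dom}h$ *admissible* if $(i,j)\in\Omega$ whenever $\alpha_i\alpha_j\neq0$. Its objective value is then the same for all completions, and we denote it by $W(\alpha)$.

**Definition 1 (Optimal Forward Gap).** *For admissible $\alpha$ let*

$$\overrightarrow G_\Omega(\alpha):=\sup_{K'\in\mathcal K}\big(W(\alpha)+\mathcal R^*_{K'}\big).$$

*A real number $\varepsilon\ge\overrightarrow G_\Omega(\alpha)$ is called a valid bound for $\alpha$.*

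Suppose that a deterministic algorithm reads only entries in $\Omega$, returns an admissible $\alpha$ and asserts $\Delta_D(\alpha)\le\varepsilon$. It behaves identically on all completions. If it is correct on all of them, then $\varepsilon$ is valid, however the assertion was derived.

Let $I$ be the set of indices whose rows lie entirely in $\Omega$. The off-diagonal pairs of $\Omega$ define a graph on the remaining indices, and $w$ denotes its treewidth. We put $w:=0$ if no index remains.

We use the following standard facts [2, Ch. 12]. There is a tree $\mathcal T$ with at most $\ell$ nodes, each carrying a *bag* of at most $w+1$ vertices. Every vertex and every edge lies in some bag, and the bags containing a given vertex form a subtree. We add $I$ to all bags, so that every pair of $\Omega$ lies in a bag. For an edge of $\mathcal T$ with bags $X$ and $Y$, the indices occurring on both sides of that edge are exactly those of $X\cap Y$.

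**Definition 2 (Sparse Backward Gap).** *For admissible $\alpha$ let*

$$\overleftarrow G_\Omega(\alpha):=\sup_{K'\in\mathcal K}\ \inf\big\{\mathcal R_{K'}(\beta)+W(\alpha)\ \big|\ |\operatorname{supp}\beta\setminus I|\le w+1\big\}.$$

Clearly $\overrightarrow G_\Omega(\alpha)\le\overleftarrow G_\Omega(\alpha)$.

### 2.2 Dominant parts

Fix a valid bound $\varepsilon$ for $\alpha$ and put $v:=\varepsilon-W(\alpha)$. By Lemma 1, validity means

$$W_{K'}(a)\ge-v\qquad\text{for all }K'\in\mathcal K,\ a\in\mathbb R^\ell. \tag{4}$$

For an index set $S$, let $P_S$ be the orthogonal projection onto $H_S:=\operatorname{span}\{z_i\mid i\in S\}$, and define

$$A_S:=\big\{a\ \big|\ \tfrac12\|P_Sf_a\|^2+h(a)<-v\big\}.$$

This set is convex and depends on $K$ only through the rows in $S$. Moreover, $S\subset X$ implies $A_X\subset A_S$. Lemma 1, applied to the vectors $P_Sz_i$ in $H_S$, shows

$$A_S=\emptyset\iff\text{some }f\in H_S\text{ satisfies }\mathcal R(f)\le v. \tag{5}$$

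We therefore look for a bag $X$ with $A_X=\emptyset$. We first recall the polygon inequality.

**Lemma 2.** *For $s_1,\dots,s_n\ge0$ there are unit vectors $e_j\in\mathbb R^2$ with $\|\sum_js_je_j\|=[2\max_js_j-\sum_js_j]^+$.*

*Proof.* Let $s_1$ be the largest number. If $s_1\ge\sum_{j>1}s_j$, take $e_j=-e_1$ for $j>1$. Otherwise consider $\|\sum_{j>1}s_je_j\|$. It exceeds $s_1$ if these $e_j$ are all equal. It is at most $s_1$ if they are collinear and each points against the preceding partial sum. By continuity it equals $s_1$ for some choice, and $e_1$ can then cancel the sum. □

A *splitting at $S$* is a partition of the complement of $S$ into possibly empty parts $B_1,\dots,B_n$, $n\ge1$, such that no pair of $\Omega$ joins two different parts. We write

$$r_j(a):=(1-P_S)\sum_{i\in B_j}a_iz_i .$$

The next lemma rotates the parts against each other. Such rotations are also behind the fact that patterns of small treewidth have completions of small rank [8].

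**Lemma 3.** *Consider a splitting at $S$.*

*(i) For every $a$ there is a completion $K'$ with*

$$\langle K'a,a\rangle=\|P_Sf_a\|^2+\Big(\big[2\max_j\|r_j(a)\|-\textstyle\sum_j\|r_j(a)\|\big]^+\Big)^2 .$$

*(ii) If $A_S\ne\emptyset$, there is exactly one part $B_j$, called dominant, such that*

$$\|r_j(a)\|>\sum_{i\ne j}\|r_i(a)\|\qquad\text{for all }a\in A_S. \tag{6}$$

*It is the same for all completions that share the rows in $S$ with $K$.*

*Proof.* (i) Apply Lemma 2 to the numbers $\|r_j(a)\|$. Choose linear isometries $T_j$ from the span of the vectors $(1-P_S)z_i$ into $\mathbb R^{\ell+2}\supset\mathbb R^2$ with $T_jr_j(a)=\|r_j(a)\|e_j$. Put

$$z_i':=(z_i,0)\quad(i\in S),\qquad z_i':=\big(P_Sz_i,\,T_j(1-P_S)z_i\big)\quad(i\in B_j).$$

Inner products within each set $S\cup B_j$ are unchanged, so the Gram matrix $K'$ of the $z_i'$ is a completion. The formula follows from $\sum_ia_iz_i'=\big(P_Sf_a,\sum_j\|r_j(a)\|e_j\big)$.

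(ii) Let $\mathcal K_S$ be the set of completions that share the rows in $S$ with $K$. They all give the same set $A_S$, and (i) applies to each of them. For $a\in A_S$ the bracket in (i) is positive, since otherwise (4) fails. Thus every point of $\mathcal K_S\times A_S$ satisfies the inequality in (6) for exactly one $j$.

The number $\|r_j(a)\|^2$ is continuous on $\mathcal K_S\times A_S$. So the points belonging to a given $j$ form a relatively open set. Since $\mathcal K_S\times A_S$ is convex, and hence connected, only one $j$ occurs. □

Let $\tau$ be a node of $\mathcal T$ with bag $X$. Each neighbor $\tau'$ defines a part, consisting of the indices outside $X$ that occur in the component of $\mathcal T-\tau$ containing $\tau'$. These parts form a splitting at $X$. If $A_X\ne\emptyset$, we say that $\tau$ *points to* the neighbor whose part is dominant. If $\tau$ has no neighbor, then $X$ contains all indices and $A_X=\emptyset$ by (4).

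Orienting a tree decomposition in this manner is a standard device in graph searching [13]. What has to be shown here is that the arrows are consistent.

**Lemma 4.** *No two nodes point to each other.*

*Proof.* Let $\tau$ point to $\tau'$, let $X$ and $Y$ be their bags, and put $S:=X\cap Y$. Let $B$ consist of the indices outside $S$ on the side of $\tau$, and $B'$ of those on the side of $\tau'$. Then $B,B'$ is a splitting at $S$. It suffices to show that $B'$ is dominant in it. Indeed, if $\tau'$ also pointed to $\tau$, then $B$ would be dominant by symmetry, contradicting Lemma 3(ii).

Take $a\in A_X\subset A_S$ and put

$$u:=(1-P_S)\sum_{i\in B}a_iz_i,\qquad u':=(1-P_S)\sum_{i\in B'}a_iz_i .$$

In the splitting at $X$, the set $B'$ is the dominant part, and $B$ is the union of $X\setminus S$ and the other parts. Hence (6) and the triangle inequality give

$$c:=\|(1-P_X)u'\|>\|(1-P_X)u\|.$$

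Suppose that $\|u\|\ge\|u'\|$. With the orthogonal projection $P:=P_X-P_S$ we obtain

$$0\le\|u\|-\|u'\|\le\sqrt{\|Pu\|^2+c^2}-\sqrt{\|Pu'\|^2+c^2}\le\big|\|Pu\|-\|Pu'\|\big|\le\|P(u+u')\|=\|Pf_a\|.$$

Lemma 3(i), applied at $S$, then yields a completion $K'$ with

$$\langle K'a,a\rangle=\|P_Sf_a\|^2+(\|u\|-\|u'\|)^2\le\|P_Xf_a\|^2 .$$

Since $a\in A_X$, this contradicts (4). Therefore $\|u'\|>\|u\|$, and $B'$ is dominant. □

### 2.3 Equality of the gaps

We can now prove the main result.

**Theorem 1.** *For every problem (3), every pattern $\Omega$ and every admissible $\alpha$,*

$$\overleftarrow G_\Omega(\alpha)=\overrightarrow G_\Omega(\alpha).$$

*Given a valid bound $\varepsilon$, it suffices to read $(w+1)(\lfloor\log_2\ell\rfloor+1)$ further rows of $K$ to find a $\beta$ with $|\operatorname{supp}\beta\setminus I|\le w+1$ and*

$$\Delta_P(f_\beta)+\Delta_D(\alpha)\le\varepsilon .$$

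*Proof.* To *examine* a node with bag $X$, read the at most $w+1$ rows in $X\setminus I$. This determines $A_X$. If $A_X=\emptyset$, minimize $\mathcal R$ over $H_X$, which needs only the rows in $X$, and stop. By (5) the minimizer has the required properties. Otherwise the node points to a neighbor. By Lemma 3(ii), this neighbor can be identified from any $a\in A_X$ and any positive semidefinite matrix that agrees with the entries read.

We maintain a nonempty subtree $\mathcal T'$ such that every outside node adjacent to $\mathcal T'$ points into $\mathcal T'$. Initially $\mathcal T'=\mathcal T$. Examine a centroid $\tau$ of $\mathcal T'$, that is, a node whose removal leaves components with at most $|\mathcal T'|/2$ nodes each. If we do not stop, then $\tau$ points to a neighbor, which lies in $\mathcal T'$ by Lemma 4. Replace $\mathcal T'$ by the component of $\mathcal T'-\tau$ containing this neighbor.

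This step preserves the invariant and at least halves $\mathcal T'$. Hence we stop after at most $\lfloor\log_2\ell\rfloor+1$ examinations.

If $\overrightarrow G_\Omega(\alpha)$ is finite, we apply this with $\varepsilon=\overrightarrow G_\Omega(\alpha)$ to each completion in place of $K$. We get $\overleftarrow G_\Omega(\alpha)\le\overrightarrow G_\Omega(\alpha)$. The reverse inequality was noted above. □

For example, suppose that an algorithm has read diagonal blocks of size $s$, possibly together with some complete rows. Then $w\le s-1$, however many blocks there are, and $O(s\log\ell)$ rows suffice. To make the classical restriction argument applicable, one would in general have to read every remaining row.

If $\Omega$ consists only of complete rows, their transposes and the diagonal, then for margin losses nothing more has to be read.

**Theorem 2.** *Let $w=0$, let $\Lambda$ be nonincreasing in each coordinate, and let $\varepsilon$ be a valid bound for $\alpha$. Then the entries in $\Omega$ determine vectors $\beta$ and $\hat t$ with $|\operatorname{supp}\beta\setminus I|\le1$ such that every completion $K'$ satisfies $K'\beta\ge\hat t$ and*

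$$\mathcal R_{K'}(\beta)\le\tfrac12\langle K'\beta,\beta\rangle+\Lambda(\hat t)\le\varepsilon-W(\alpha).$$

*Proof.* If $A_I=\emptyset$, take $\beta$ supported on $I$ from (5), and put $\hat t:=K\beta$.

Now let $A_I\neq\emptyset$. The numbers $\rho_i:=\|(1-P_I)z_i\|$ are determined by the entries in $\Omega$, and the singletons outside $I$ form a splitting at $I$. Let $\{j\}$ be dominant, so that $\rho_j>0$. Put $\kappa_j:=\rho_j$ and $\kappa_i:=-\rho_i$ for $i\ne j$. Since $\Lambda$ is nonincreasing, $h(a)<\infty$ forces $a\ge0$. Thus (6) says that $\kappa\cdot a>0$ on $A_I$.

The Gram matrix of the vectors $(P_Iz_i,\kappa_i)\in H_I\times\mathbb R$ is a completion. Hence its primal problem has a minimizer $(g,\gamma)$ with value at most $v$. Put $\hat t_i:=\langle g,z_i\rangle+\gamma\kappa_i$. For $a\in A_I$ we have

$$v\ge\tfrac12\|g\|^2+\Lambda(\hat t)\ge\tfrac12\|g\|^2-\langle g,P_If_a\rangle-h(a)-\gamma\,\kappa\cdot a>v-\gamma\,\kappa\cdot a .$$

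Therefore $\gamma>0$. Now let

$$f:=g+\frac{\gamma}{\rho_j}(1-P_I)z_j .$$

We can write $f=f_\beta$ with $\beta$ supported on $I\cup\{j\}$ and computed from the entries in $\Omega$. In every completion $\|f_\beta\|^2=\|g\|^2+\gamma^2$ and $\langle f_\beta,z_j\rangle=\hat t_j$. The Cauchy–Schwarz inequality gives $\langle f_\beta,z_i\rangle\ge\hat t_i$ for $i\neq j$. Monotonicity of $\Lambda$ completes the proof. □

The dependence on $w$ in Theorem 1 cannot be avoided.

**Lemma 5.** *The number $w+1$ of support vectors outside $I$ cannot be reduced. Moreover, for every even $w$ there are instances on which any deterministic procedure needs $w/2+1$ further rows to guarantee even $\mathcal R(f_\beta)<\infty$.*

*Proof.* In both examples $\alpha=0$ and $\Lambda$ is the indicator function of the stated constraints.

First take $w+1$ orthonormal vectors and one zero vector. Let $\Omega$ consist of the diagonal and all pairs among the former, and require $\langle f,z_i\rangle\ge1$ for them. Then $I=\emptyset$ and $(w+1)/2$ is valid. Every feasible $f_\beta$ uses all $w+1$ orthonormal vectors.

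Next take $n:=w/2+1$ mutually orthogonal triples of unit vectors $e_j,u_j,u_j'$ with $e_j\perp u_j,u_j'$. Let all entries be known except the $n$ numbers $\langle u_j,u_j'\rangle$. The graph is complete on $2n$ vertices minus a perfect matching, so its treewidth is $2n-2=w$. Require $\langle f,u_j\rangle=\langle f,e_j\rangle$ and $\langle f,u_j'\rangle=1$ for all $j$.

The point $\sum_j(u_j'+\langle u_j,u_j'\rangle e_j)$ is always feasible, so $n$ is valid. Run the procedure on the instance with $u_j'=u_j$ for all $j$. If it reads fewer than $n$ rows, then for some $j$ both cases $u_j'=\pm u_j$ remain possible. They require $\langle f_\beta,e_j\rangle=\pm1$, respectively. But this number depends only on $\beta$. □

The case $n=1$ shows that Theorem 2 needs the monotonicity of $\Lambda$.

### 2.4 Necessary conditions for filling

Theorem 1 needs no filling property. For the original gaps, List et al. ask whether their hypothesis is necessary [9, Sec. 4]. We recall their setting.

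One maximizes $\varphi:U\to\mathbb R$ subject to $c(u)\le0$, where $c:U\to\mathbb R^m$. Let $\psi(\lambda):=\sup_u(\varphi(u)-\lambda\cdot c(u))$ for $\lambda\in\mathbb R^m$, and let $U_\lambda$ be the set of maximizers. For $\lambda\ge0$ with $\psi(\lambda)<\infty$ the gaps are

$$\overrightarrow G(\lambda):=\inf\{\lambda\cdot\mu\mid\mu\in\partial\psi(\lambda),\ \mu\ge0\},\qquad \overleftarrow G(\lambda):=\inf\{-\lambda\cdot c(u)\mid u\in U_\lambda,\ c(u)\le0\}.$$

One always has $-c(U_\lambda)\subset\partial\psi(\lambda)$, and *strict filling* means that equality holds. We call the problem *tight at $\lambda$* if the gaps agree and the backward gap is attained whenever the forward gap is.

**Theorem 3.** *The following statements are equivalent.*

*(i) For every $s\in\mathbb R^m$, the problem with constraint function $c-s$ is tight at $\lambda$.*

*(ii) For every $\mu\in\partial\psi(\lambda)$ there is a $u\in U_\lambda$ with $-c(u)\ge\mu$ and $-\lambda\cdot c(u)=\lambda\cdot\mu$.*

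*If all $\lambda_i>0$, both are equivalent to strict filling.*

*Proof.* Replacing $c$ by $c-s$ preserves $U_\lambda$ and translates $\partial\psi(\lambda)$ by $s$. So it preserves (ii). Under (ii), each nonnegative subgradient is matched by a feasible $u\in U_\lambda$ with the same value. Together with $-c(U_\lambda)\subset\partial\psi(\lambda)$ this gives (i).

Conversely, given $\mu\in\partial\psi(\lambda)$, choose $s=-\mu$. The forward gap is then zero and attained. Any $u$ attaining the backward gap satisfies (ii). If all $\lambda_i>0$, the conditions in (ii) force $-c(u)=\mu$. □

Strict filling is not necessary if either qualification is dropped.

- Let $U=\mathbb R$, $\varphi(u)=-u^2$ and $c(u)=u^4-1$. Then $\partial\psi(0)=(-\infty,1]$ and $-c(U_0)=\{1\}$. So (ii) holds at $\lambda=0$ without filling.
- Let $U=\{0,1\}$, $\varphi(u)=u$ and $c(u)=u-1$. Then $\partial\psi(1)=[0,1]$ and $-c(U_1)=\{0,1\}$. Yet the unshifted problem is tight at $\lambda=1$.

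## 3 Applications to SVM algorithms

We first specialize the results to the $L1$-SVM and compare them with the $\sigma$-gap. We then show that the condition $w=0$ in Theorem 2 is sharp for this machine.

### 3.1 L1-SVMs

Put $z_i:=y_ik(x_i,\cdot)$ and $\Lambda(t):=\min_bC\sum_i[1-t_i-y_ib]^+$. This function is finite, convex and nonincreasing. Substituting $t_i+y_ib$ for $t_i$ shows that $h(a)=-\sum_ia_i$ on the feasible set of (2) and $h(a)=+\infty$ elsewhere. So (3) becomes (1), minimized over $b$, and (2).

**Corollary 1.** *Consider a deterministic algorithm that accesses $K$ through its entries. Assume that on every positive semidefinite input it returns a feasible $\alpha$ and a number $\varepsilon_D\ge\Delta_D(\alpha)$, having read the entries among the support vectors of $\alpha$. Let $\Omega$ consist of the entries read, their transposes and the diagonal. Then $(w+1)(\lfloor\log_2\ell\rfloor+1)$ further rows suffice to find $(f,b)$ with*

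$$\mathcal R(f,b)-\mathcal R_K^*\le\varepsilon_D-\Delta_D(\alpha).$$

*If $w=0$, the entries in $\Omega$ suffice.*

*Proof.* The bound $\varepsilon_D$ is valid. In Theorem 1 the vector $K\beta$ is known, and we choose $b$ attaining $\Lambda(K\beta)$. In Theorem 2 we choose $b$ attaining $\Lambda(\hat t)$ and use $K\beta\ge\hat t$. □

All completions have the same diagonal, so the algorithm may also rely on a known bound for $k(x,x)$. A decomposition algorithm that starts at $0$ and reads the full rows of its working sets has $w=0$. Its dual iteration bounds, such as those in [7, 10], thus become primal bounds with the same constants.

### 3.2 Comparison with the σ-gap

If $\operatorname{supp}\alpha\subset I$, the gradient of $W$ at $\alpha$ is known. The $\sigma$-gap is $\sigma(\alpha):=\sup_a\nabla W(\alpha)\cdot(\alpha-a)$, where $a$ ranges over the feasible set. By convexity it is a valid bound, so

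$$\overrightarrow G_\Omega(\alpha)\le\sigma(\alpha).$$

Our guarantee is therefore never weaker than that of [9]. It can be quadratically stronger.

To see this, let $C\ge\frac12$. Suppose that $\|f\|\ge|s|$ and that two of the margins $y_i(f(x_i)+b)$ sum to at most $(2-\eta)s$. Then

$$\mathcal R(f,b)\ge\tfrac12s^2+1-\big(1-\tfrac\eta2\big)s\ge\tfrac12+\tfrac\eta2-\tfrac{\eta^2}8 . \tag{7}$$

Now use the linear kernel, $0<\eta\le\frac14$, and unit vectors $d,o,o'$ with $d\perp o,o'$. Take the inputs

$$d,\qquad -d,\qquad(1-\eta)d+o,\qquad3d+o'$$

with labels $+,-,+,+$. Let the first two rows and the diagonal be known, and let $\alpha=(\frac12,\frac12,0,0)$. Then $W(\alpha)=-\frac12$.

Whatever $\langle o,o'\rangle$ is, the point $(d+\eta o,0)$ has all margins at least $1$. So $\eta^2/2$ is valid, and Theorem 2 achieves this primal accuracy. In contrast, apply (7) to the second and third input. It shows that every $(f,b)$ with $f\in H_I$ has suboptimality at least $\eta/2-5\eta^2/8\ge\eta/4$. This includes the primal point of [9] and the Nyström solution.

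### 3.3 Incomplete rows

Without further kernel evaluations, the order $\sqrt{\varepsilon_D}$ from [7] is optimal as soon as $w\ge1$, provided a few rows are complete.

**Theorem 4.** *Let $\Omega$ be any pattern with $w\ge1$ and $|I|\ge4$. Let $C\ge\frac12$ and $0<\varepsilon\le10^{-4}$. There are labels, a kernel matrix with $K_{ii}\le7$, and a feasible $\alpha$ supported on $I$ for which $\varepsilon$ is valid, such that every $(\beta,b)$ satisfies*

$$\mathcal R(f_\beta,b)-\mathcal R^*_{K'}\ge\sqrt\varepsilon/44$$

*for some completion $K'$.*

We use the linear kernel. A *realization* of a family of inputs is a family with the same inner products on the pattern. The main step is the following lemma.

**Lemma 6.** *For every pattern with $w\ge1$ and $I\ne\emptyset$, there are labeled inputs with $\|x_i\|^2\le5$ and the following properties.*

*(a) In every realization some $(p,c)$ with $p\in\operatorname{span}\{x_i\}$ and $\|p\|^2+c^2\le240$ satisfies $y_i(\langle p,x_i\rangle+c)\ge1$ for all $i$.*

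*(b) For every $(\beta,c)$ there are a realization and an index $i$ with $y_i(\langle p,x_i\rangle+c)\le0$, where $p:=\sum_j\beta_jy_jx_j$.*

*Proof.* The graph outside $I$ has an edge $\{i,j\}$, and each of its vertices has a non-neighbor. Case A is that some vertex is adjacent to neither end of some edge.

Otherwise choose non-neighbors $i'$ of $i$ and $j'$ of $j$. Then $\{i',j\}$ and $\{i,j'\}$ are edges, and hence $i'\ne j'$. Applying the assumption to $j'$ and the edge $\{i',j\}$ shows that $\{i',j'\}$ is an edge too. This gives an induced four-cycle, which is Case B.

Give one complete row the index $0$, and let $x_0=e$ be a unit vector. Every input not specified below is a copy of $x_0$ with the same label. It remains a copy in every realization. We write $g:=\langle p,\cdot\rangle+c$.

*Case A.* Number the indices so that $(2,3)\in\Omega$ and $(1,2),(1,3)\notin\Omega$. With unit vectors $u,u'\perp e$, put

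$$x_1=u',\qquad x_2=u-e,\qquad x_3=e-u,$$

and let $y_1=1$ and $y_0=y_2=y_3=-1$. Every realization has this form, and $\langle u,u'\rangle$ is arbitrary. The choice $p=4u'+2\langle u,u'\rangle e$ and $c=-3$ proves (a).

For (b), note that $\langle p,e\rangle$ depends only on $\beta$. If $u'=u$, then $g(x_1)-g(x_2)=\langle p,e\rangle$. If $u'=-u$, then $g(x_1)-g(x_3)=-\langle p,e\rangle$. One of these differences is nonpositive, so in that realization some margin is nonpositive.

*Case B.* Number the cycle so that $(1,2),(3,4)\notin\Omega$. Put

$$x_1=e+u_1,\qquad x_2=e+u_2,\qquad x_3=2e+u_3,\qquad x_4=-e+u_4,$$

and let $y_0=y_1=y_2=1$ and $y_3=y_4=-1$. Here the $u_i\perp e$ are unit vectors with $\langle u_i,u_j\rangle=\frac12$ for $i\le2<j$.

Every realization has this form, with $r:=\langle u_1,u_2\rangle$ and $s:=\langle u_3,u_4\rangle$ unknown. Passing to normalized sums and differences turns the Gram matrix of the $u_i$ into

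$$\begin{pmatrix}1+r&1\\1&1+s\end{pmatrix}\oplus\operatorname{diag}(1-r,1-s).$$

So both $(r,s)=(0,\frac14)$ and $(r,s)=(1,-\frac12)$ occur.

For (a), take $p=(4-4s)e-8u_3+4u_4$ and $c=4s-1$. The values of $g$ at $x_0,\dots,x_4$ are $3,1,1,-1,-1$, and $\|p\|^2+c^2\le233$.

For (b), write $p=\omega e+\sum_i\gamma_iu_i$, with coefficients that depend only on $\beta$. Let $g'$ and $g''$ denote $g$ in the two realizations above. Comparing the coefficients of $c,\omega,\gamma_1,\dots,\gamma_4$ gives

$$3g'(x_1)+3g'(x_2)-4g'(x_3)-2g''(x_4)=0 .$$

Hence one of these four margins is nonpositive. □

*Proof of Theorem 4.* Set three complete rows aside and apply Lemma 6 to the pattern on the other indices. Let $d,o$ be orthonormal and orthogonal to the resulting inputs, and put $\eta:=\sqrt{\varepsilon/120}<10^{-3}$. Replace each $x_i$ by

$$\tilde x_i:=x_i+o+(1-\eta)y_id .$$

Assign to the three reserved indices the inputs $d$, $-d$ and $o+2d$, with labels $+,-,+$. All squared norms are at most $7$. The reserved rows fix the components of every input along $d$ and $o$. Therefore the completions correspond exactly to the realizations in Lemma 6.

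Let $\alpha$ equal $\frac12$ at the inputs $\pm d$ and vanish elsewhere. It is feasible and $W(\alpha)=-\frac12$. With $(p,c)$ from (a), the point $(d+\eta(p+co),0)$ has all margins at least $1$. Thus $\mathcal R_{K'}^*\le\frac12+120\eta^2$ for every completion, and $\varepsilon$ is valid.

Now fix $(\beta,b)$. We have $f_\beta=sd+p+co$, where $s$ and $c$ depend only on $\beta$, and $p$ is as in (b). So in some completion an input $\tilde x_i$ has margin at most $(1-\eta)s+y_ib$. The input $-y_id$ has margin $s-y_ib$. By (7), the suboptimality in this completion is at least

$$\frac\eta2-\frac{\eta^2}8-120\eta^2\ge\frac\eta4\ge\frac{\sqrt\varepsilon}{44}.\qquad\square$$

## 4 Conclusion and open problems

The relation $\varepsilon_P=\varepsilon_D$ is not special to the forward gap of [9]. It holds for the smallest dual bound that the observed kernel values justify, and hence for every correct deterministic stopping criterion at an admissible point. The number of further rows needed is governed by the treewidth of the incomplete rows. For $L1$-SVM patterns with at least four complete rows, further evaluations can always be avoided if and only if this treewidth is zero.

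We do not know whether the factor $\log\ell$ in Theorem 1 is necessary. Our procedure also solves restricted primal problems and matrix completion problems, so it takes more arithmetic than the transformation in [9]. It would be useful to reduce this cost. Finally, the proofs do not cover dual guarantees that hold only in expectation or with high probability.
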